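# A SHARP CORNER CONDITION FOR THE NELDER-MEAD BARRIER METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Price's Nelder Mead barrier method PENMECO generates a sequence of quasi-minimal frames, but its convergence theory covers only the frames at which the barrier parameter is reduced. We determine when this restriction can be dropped on a convex polygon containing a disc of radius 2, which is twice the initial frame size. The method is run with its published parameters, in exact arithmetic and without stopping. Every limit point of the frame centres is a KKT point, for all \(C^1\) objectives and all strictly feasible initial points, if and only if every interior angle is at least \(135^\circ\). Any sharper vertex is a non-KKT limit point for some \(C^1\) objective and initial point. A sufficient condition for nonlinear constraints in any dimension is also given.

*2010 Mathematics Subject Classification.* Primary: 65K05.

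*Key words and phrases.* Derivative free, Nelder Mead, logarithmic barrier, frames, limit points, counter-example.

## 1. Introduction.

We study the limit points of a direct search method for the problem
\[
\min f(x)\quad\text{subject to}\quad c_i(x)\le 0,\qquad i=1,\dots,q. \tag{1}
\]
The method is PENMECO, due to Price [14]. It applies a Nelder Mead variant to a barrier function until it finds a quasi-minimal frame, that is, a positive basis of steps none of which gives sufficient descent. The frame size is then halved. The barrier parameter is halved only if the frame passes a test, which asks that the constraints vary little across the frame relative to their values.

In unconstrained frame based optimization of a \(C^1\) function, every limit point of the quasi-minimal frame centres is stationary [6]. The corresponding result in [14] is narrower. It gives the Karush-Kuhn-Tucker (KKT) conditions, under linear independence of the active normals, at limits of centres of frames which pass the test. Later derivative free barrier methods have the same feature. Their convergence theorems concern the iterations at which the barrier parameter is reduced; see [4, Theorem 4.4], [3, Theorem 3.5] and [2]. The remaining frames matter for PENMECO because its stopping rule looks at the frame size and not at the test.

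We show that the need for this restriction depends on the corners of the feasible region. On a convex polygon containing a disc of radius 2, it can be dropped for all \(C^1\) objectives exactly when no angle is below \(135^\circ\). Thus it is unnecessary on a regular octagon, but necessary on a large regular heptagon and on a large box.

The closest earlier example known to us is Audet's [1], in which an unconstrained pattern search has limit points with non-zero gradient. Such points cannot be limits of centres of shrinking minimal frames. In our example they are. Moreover, we use no freedom in the choice of algorithm: all steps are those of the implementation in [14].

Two ingredients are familiar. A corner can block a positive basis that does not conform to it [11], and sublevel sets of a logarithmic barrier can reach extremely close to the boundary [8]. The difficulty is to visit a corner infinitely often without ever exploiting its feasible descent directions. Our polytope leaves the corner by repeated expansions, which flatten it onto a level line of the linearized objective. It is then steered back.

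Repeated expansions obey a recurrence similar to McKinnon's for repeated contractions [13]. Matrix descriptions of Nelder Mead steps appear in [7, 10]. Prescribing the iterates first and interpolating afterwards is an established technique [5], and Mascarenhas [12] uses Whitney's extension theorem for this purpose.

Section 2 states the method, and Section 3 proves the positive results. Section 4 develops three patterns of Nelder Mead steps. These are assembled in Section 5, which contains the main result. Section 6 concludes.

## 2. The Algorithm.

Let \(F\subset\mathbb R^n\) be the feasible region of (1), and let \(\Omega\) be the set on which every \(c_i\) is negative. On \(\Omega\) put
\[
B_m=f+w_m\Psi,\qquad \Psi=\sum_{i=1}^qP(c_i),\qquad P(c)=\log(1+|c|)-\log|c|,
\]
and put \(B_m=\infty\) elsewhere. For \(c<0\) we have \(0<P'(c)\le1/|c|\) and \(0<P''(c)\le1/c^2\).

The frame sizes are \(h_m=2^{1-m}\). The sufficient descent thresholds can be any numbers with \(0<\epsilon_m\le h_m^{3/2}\), which covers the implementation in [14]. The work done with one value of \(m\) is called *stage* \(m\).

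**Algorithm 1. PENMECO without stopping conditions** [14]

Start with \(m=1\), \(w_1=1\), a point \(z_0\in\Omega\), and the polytope \(z_0,z_0+e_1,\dots,z_0+e_n\).

1. Sort the vertices \(x_0,\dots,x_n\) so that their values \(b_j=B_m(x_j)\) increase. With \(\bar x\) the centroid of \(x_0,\dots,x_{n-1}\), put \(x_r=2\bar x-x_n\), \(x_e=3\bar x-2x_n\), \(x_{ic}=(\bar x+x_n)/2\) and \(b_r=B_m(x_r)\).
2. Select a candidate.
   - (a) If \(b_r<b_0\), take \(x_e\) when \(B_m(x_e)<b_r\), and \(x_r\) otherwise.
   - (b) If \(b_0\le b_r<b_{n-1}\), take \(x_r\).
   - (c) If \(b_{n-1}\le b_r<b_n\), try an outside contraction. (Our example never enters this case.)
   - (d) If \(b_r\ge b_n\), take \(x_{ic}\).
3. If the candidate's value is below \(b_n-\epsilon_m\), it replaces \(x_n\); go to step 1.
4. Reshape the polytope to \(x_0,y_1,\dots,y_n\). If some \(B_m(y_j)<b_0-\epsilon_m\), go to step 1.
5. Put \(x_{pe}=2x_0-\frac1n\sum_j y_j\). If \(B_m(x_{pe})<b_0-\epsilon_m\), it replaces \(x_0\); go to step 1.
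6. The points \(y_1,\dots,y_n,x_{pe}\) form a quasi-minimal frame with centre \(z_m=x_0\). Let \(D_i^{(m)}\) be the largest value of \(|c_i(x)-c_i(z_m)|\) on this frame. Set \(w_{m+1}=w_m/2\) if
\[
w_m\sum_{i=1}^q\big(D_i^{(m)}/c_i(z_m)\big)^2\le n\,h_m^{3/2}, \tag{2}
\]
and \(w_{m+1}=w_m\) otherwise. Increment \(m\), reshape the polytope, and go to step 1.

To reshape a sorted polytope, let \(s=x_1-x_0\) and let \(H\) be a Householder reflection with \(He_1=s/\|s\|\). The \(\kappa\)-th reshaping keeps \(x_0\) and uses the points
\[
y_j=x_0+(-1)^\kappa h_mHe_j,\qquad j=1,\dots,n. \tag{3}
\]
Starting the count \(\kappa\) at zero instead of one makes no difference to our results; see subsection 5.5.

## 3. Convergence Results.

**Assumption 1.** The sequence \(\{z_m\}\) is bounded, \(f\) is continuous and bounded below on \(F\), and the constraints are locally Lipschitz.

Under this assumption there are infinitely many frames and \(w_m\to0\), by [14, Theorem 4.1 and Proposition 2].

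Write the \(m\)-th frame as \(z_m+h_mv_j^{(m)}\), \(j=1,\dots,n+1\). Throughout this section Assumption 1 holds, and \(m\) runs over a subsequence on which \(z_m\to z^*\) and \(v_j^{(m)}\to v_j^*\). Every limit point has such a subsequence. By (3), the \(v_j^*\) form a positive basis.

We suppose that \(f\) and the constraints active at \(z^*\) are strictly differentiable there. For \(f\) this means
\[
f(y)-f(x)=(y-x)^T\nabla f(z^*)+o(\|y-x\|)\qquad\text{as }x,y\to z^*.
\]
The symbol \(\Delta\) denotes the change from \(z_m\) to a frame point.

Call constraint \(i\) *balanced* if \(w_m/|c_i(z_m)|\) is bounded on the subsequence. Inactive constraints are balanced. The multiplier estimate \(\zeta_i^{(m)}=w_mP'(c_i(z_m))\) of a balanced constraint is positive and bounded.

**Proposition 1.** *If constraint \(i\) is balanced, then \(c_i<0\) on the frame for large \(m\), and*
\[
w_m\Delta P(c_i)=\zeta_i^{(m)}\Delta c_i+o(h_m)=O(h_m).
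\]

*Proof.* The ratio \(w_m/h_m\) starts at 1, doubles when (2) fails, and is otherwise unchanged. We claim that
\[
w_m\big(D_i^{(m)}/c_i(z_m)\big)^2=o(h_m).
\]
If (2) fails only finitely often in the whole run, this follows from (2). Otherwise \(h_m/w_m\to0\), and the left side is \(O(h_m^2/w_m)\) because the constraint is balanced and Lipschitz. This proves the claim.

Since \(w_m\ge h_m\), it follows that \(D_i^{(m)}/|c_i(z_m)|\to0\). Taylor's theorem and the bound on \(P''\) finish the proof. \(\square\)

**Proposition 2.** *Suppose that, for some \(j\) and all large \(m\), the step \(h_mv_j^{(m)}\) increases no unbalanced constraint. Then every active constraint with \(\nabla c_i(z^*)^Tv_j^*<0\) is balanced.*

*Proof.* The step ends in \(\Omega\) for large \(m\). The objective and the balanced constraints contribute \(O(h_m)\) to \(\Delta B_m\), and the unbalanced constraints contribute at most zero.

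If \(\nabla c_i(z^*)^Tv_j^*<0\), then \(\Delta c_i\le-\gamma h_m\) for some \(\gamma>0\). This constraint contributes at most
\[
-w_m\log\big(1+\gamma h_m/|c_i(z_m)|\big)+O(h_m).
\]
Since \(\Delta B_m\ge-\epsilon_m\), there is a constant \(K\) with
\[
\log\big(1+\gamma h_m/|c_i(z_m)|\big)\le Kh_m/w_m\le K.
\]
Hence \(\gamma h_m/|c_i(z_m)|\le Ke^Kh_m/w_m\), as required. \(\square\)

**Theorem 3.1.** *Under the hypotheses of this section, \(z^*\) is a KKT point if either*

- *(a) some \(v_j^*\) satisfies \(\nabla c_i(z^*)^Tv_j^*<0\) for every active \(i\); or*
- *(b) \(n=2\), exactly two constraints are active, and they are linear and form a corner with angle in \([135^\circ,180^\circ)\).*

*Proof.* In case (a), Proposition 2 shows that all constraints are balanced.

In case (b), the directions of a frame divide the plane into sectors of \(90^\circ\), \(135^\circ\) and \(135^\circ\). Hence some direction of each frame increases neither active constraint. Pass to a subsequence on which its index \(j\) is fixed. The non-zero vector \(v_j^*\) strictly decreases at least one of the two, say \(c_1\), which is therefore balanced. Some member of the limiting positive basis strictly decreases the other, \(c_2\). Since only \(c_2\) could be unbalanced, Proposition 2 applies again, and all constraints are balanced.

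The proof now ends as in [14, Theorem 4.3]. Pass to a subsequence on which \(\zeta^{(m)}\to\zeta^*\ge0\). Since \(w_m\to0\), inactive constraints have \(\zeta_i^*=0\). Dividing \(\Delta B_m\ge-\epsilon_m\) by \(h_m\) and using Proposition 1 gives
\[
\Big(\nabla f(z^*)+\sum_{i\text{ active}}\zeta_i^*\nabla c_i(z^*)\Big)^Tv_j^*\ge0\qquad\text{for all }j.
\]
The \(v_j^*\) form a positive basis, so the vector in brackets is zero. \(\square\)

**Corollary 1.** *Let \(\chi_n=(n^2+2(n-1)\sqrt n)^{-1/2}\). If the active gradients are non-zero and all make an angle less than \(\arcsin\chi_n\) with one fixed vector, then \(z^*\) is a KKT point. In particular, this holds when there is a single active constraint and its gradient is non-zero.*

*Proof.* Up to an orthogonal map, the normalized frame directions are \(e_1,\dots,e_n\) and \(-n^{-1/2}\sum_je_j\). The vectors whose inner products with all of these are at most 1 form a simplex. Its vertices are \((1,\dots,1)\) and the permutations of \((1,\dots,1,1-n-\sqrt n)\), and their largest norm is \(1/\chi_n\).

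So every direction is within an angle \(\arccos\chi_n\) of some \(v_j^*\). (This recovers the known cosine measure of this basis; see [9] for the notion.) Applying this to the negative of the fixed vector gives case (a). \(\square\)

## 4. Three Patterns of Nelder Mead Steps.

From now on \(n=2\), and the plane is identified with \(\mathbb C\). Given a base point \(a\), a unit complex number \(u\) and a size \(h\), the point \(a+hu\xi\) has *local coordinate* \(\xi\).

By (3), a reshaped polytope is \(\{0,1,-\mathrm i\}\) when \(a=x_0\), \(h=h_m\) and \(u=(-1)^\kappa s/|s|\). The initial polytope has the same form, with \(u=\mathrm i\). Each stage below reaches step 4 exactly once. The sign in (3) is therefore always negative in step 4 and positive in step 6.

### 4.1. Resting.

Give the points \(\pm1\) rank 1, the points \(\pm\mathrm i\) rank 2, and the points
\[
1+\mathrm i,\qquad (1-2\mathrm i)/4,\qquad (1-\mathrm i)/2
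\]
rank 3. Call this set of seven points \(Z\). Suppose they are all higher than \(0\), and that a higher rank means a higher barrier value.

Starting from \(\{0,1,-\mathrm i\}\), the algorithm rejects \(x_r=1+\mathrm i\) and \(x_{ic}=(1-2\mathrm i)/4\). It then finds the frame \(\{-1,\mathrm i,(1-\mathrm i)/2\}\). The next stage starts with the same base point, and with \(hu\) replaced by \(-hu/2\).

A succession of such stages is a *rest*. In the coordinates of the current stage, the earlier rest points lie in the sets \((-2)^tZ\), \(t\ge1\). These sets are pairwise disjoint.

### 4.2. Steering.

Now let a stage start with the vertices \(p_0=-\mathrm i\), \(p_1=0\), \(p_2=1\), listed from highest to lowest. Consider two moves, an accepted expansion E and an accepted inside contraction C. In both, the new vertex is to become the lowest.

A word in these letters generates vertices \(p_3,p_4,\dots\). With \(d_j=p_{j+1}-p_j\), each move multiplies \((d_{j-2},d_{j-1})^T\) by one of
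\[
E=\begin{pmatrix}0&1\\2&1/2\end{pmatrix},\qquad C=\begin{pmatrix}0&1\\-1/2&-3/4\end{pmatrix}.
\]
The reflection point evaluated while \(p_j\) is lowest is \(r_j=p_j+d_{j-2}\). If \(p_l\) is the last vertex, the final triangle has the edge \(d=d_{l-1}\) and the median \(G=d_{l-2}+d/2\).

**Proposition 3.** *The pairs \((G,d)\) given by words of at least five letters ending in E are dense in \(\{(G,d):\operatorname{Im}(\bar Gd)=2\}\).*

*Proof.* Let \(\mathcal S\) be the closure of the semigroup of non-empty products of \(E\) and \(C\) with determinant 1. Such products have at least four factors.

The matrix \(E^2C^2\) has determinant 1 and trace \(-91/64\), so it is conjugate to a rotation. Its order is infinite because its trace is not an algebraic integer. After a conjugation, we may therefore assume that \(\mathcal S\) contains every rotation.

The matrix \((EC)^2\) has determinant 1 and trace \(209/64>2\), so it is not a rotation. By the singular value decomposition, \(\mathcal S\) contains \(D=\operatorname{diag}(t,1/t)\) for some \(t>1\). As \(R\) runs over the rotations, \(\|DRD\|\) takes every value in \([1,t^2]\). Singular value decompositions and powers now give \(\mathcal S=SL_2(\mathbb R)\).

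Finally, \(\operatorname{Im}(\bar d_0d_1)=-1\), and a last letter E multiplies this determinant by \(-2\). \(\square\)

Such a word is followed by *doublings*, which lengthen the triangle while preserving one edge. Put
\[
M_0=p_{l-1}+d/2,\qquad M_{j+1}=M_j+2^{j+1}G+(-1)^jd/2.
\]
After \(j\) doublings the vertices, from lowest to highest, are
\[
M_j+(-1)^jd/2,\qquad M_j-(-1)^jd/2,\qquad M_j-2^jG. \tag{4}
\]
The next doubling consists of two iterations, which evaluate
\[
M_j+2^jG,\qquad M_j+2^{j+1}G,\qquad M_j+2^{j+1}G+(-1)^jd. \tag{5}
\]
The first two points are a reflection and an accepted expansion. The third is a reflection accepted under step 2(b). This yields (4) for \(j+1\).

A *return flight* consists of a word as in Proposition 3, then \(J\ge4\) doublings, and then one failed iteration. That iteration rejects \(M_J+2^JG\) and \(M_J-2^{J-1}G\).

The flight's *chain* is the following list. It starts with \(p_0,p_1,p_2\). Each E adds its reflection and expansion points, and each C adds its contraction point. Each doubling adds the first, third and second points of (5), in that order. All other points of the flight are called *rejected*.

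By steps 1–3, the algorithm performs the flight provided that \(B_m\) falls by more than \(\epsilon_m\) along each link of the chain, and the rejected points are higher than \(p_0\). The next result shows that these requirements cannot conflict.

**Proposition 4.** *The points of a return flight are distinct, and none lies in \(\bigcup_{t\ge1}(-2)^tZ\). All these points lie in a square lattice which depends on the word but not on \(J\).*

*Proof.* The lattice claim is clear from the formulas. Let \(|\xi|_2\) denote the 2-adic absolute value of the real part of \(\xi\). Thus \(|d_0|_2=0\) and \(|d_1|_2=1\).

By induction, \(|d_j|_2\) equals \(2|d_{j-1}|_2\) after an E and \(4|d_{j-1}|_2\) after a C. Hence \(|p_j|_2=|r_j|_2=|d_{j-1}|_2\) increases strictly for \(j\ge2\). Since \(p_j\ne r_j\), the points of the word are distinct.

The rest points are Gaussian integers, apart from \(-\frac12+\mathrm i\). The only points of the word which can have \(|\xi|_2\le2\) are
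\[
-\mathrm i,\quad 0,\quad 1,\quad 1+\mathrm i,\quad \tfrac32+2\mathrm i,\quad \tfrac52+2\mathrm i,
\]
and none of them is an earlier rest point.

Write each later point as \(p_{l-1}+\alpha d_{l-2}+\beta d\). The point \(M_j\) has \(\alpha=2^{j+1}-2\), with \(\beta=2^j-\frac12\) for even \(j\) and \(\beta=2^j\) for odd \(j\). It follows that the later points have distinct pairs \((\alpha,\beta)\), all with \(\alpha>0\). Apart from the pair \((1,1)\), the number \(\alpha\) is even, and \(\beta\) is odd, half an odd integer, or a multiple of 4.

Let \(R=|p_{l-1}|_2=|d_{l-2}|_2\), so \(R>2\). The word ends in E, so \(|d|_2=2R\). The pair \((1,1)\) therefore gives \(|\xi|_2=2R\). For the other pairs, \(|p_{l-1}+\alpha d_{l-2}|_2=R\) and \(|\beta d|_2\ne R\), so \(|\xi|_2\ge R\).

The only earlier points with \(|\xi|_2\ge R\) are \(p_{l-1}\), \(r_{l-1}\) and \(p_l\). They lie in the final triangle of the word, where \(\alpha\le0\). \(\square\)

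### 4.3. Escaping from a Corner.

Denote the points \(p_j\) and \(r_j\) of the word EEE… by \(\pi_j\) and \(\varrho_j\). Let
\[
\lambda=\tfrac14(1+\sqrt{33})\approx1.6861,\qquad\mu=\tfrac14(1-\sqrt{33})\approx-1.1861.
\]
Solving the recurrence gives
\[
\pi_j=A(\lambda^{j-1}-1)+A'(\mu^{j-1}-1), \tag{6}
\]
where
\[
A=\frac{\lambda(1-\mu\mathrm i)}{(\lambda-1)(\lambda-\mu)}\approx0.856+1.015\,\mathrm i,\qquad
A'=\frac{\mu(\lambda\mathrm i-1)}{(\mu-1)(\lambda-\mu)}\approx-0.189+0.319\,\mathrm i.
\]
Put \(\omega=A/|A|\). Up to errors \(O(|\mu|^j)\), the reflection and inside contraction points belonging to \(\pi_j\) are \(\rho\pi_j\) and \(\tau\pi_j\), where
\[
\rho=1+\lambda^{-1}-\lambda^{-2}\approx1.241,\qquad\tau=\tfrac14+\tfrac14\lambda^{-1}+\tfrac12\lambda^{-2}\approx0.574.
\]

Very near a corner the barrier dominates the objective, so the barrier itself must produce these expansions. For a wedge \(\mathcal W=\{s_1>0,\ s_2>0\}\), with \(s_1\) and \(s_2\) affine, put \(Q=s_1s_2\) on \(\mathcal W\) and \(Q=0\) elsewhere. A larger \(Q\) corresponds to a lower barrier value.

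**Proposition 5.** *For each \(\theta\in(0^\circ,135^\circ)\) there is a wedge of angle \(\theta\) for which*
\[
Q(-2\mathrm i)<Q(2)<Q(0),\qquad Q(-1+\mathrm i)<Q(0), \tag{7}
\]
\[
Q(-\mathrm i)<Q(0)<Q(\pi_2)<Q(\varrho_2)<Q(\pi_3)<Q(\varrho_3)<\cdots. \tag{8}
\]
*Its edge directions have positive imaginary parts, and \(\omega\) lies strictly between them.*

Here (7) makes the frame of size 2 about \(0\) minimal, and (8) makes the next stage expand.

*Proof. Case \(\theta\ge45^\circ\).* Write \(\xi=x+\mathrm iy\), and take
\[
s_1=y+\alpha(2-x)+\eta^2,\qquad s_2=x-ty+\eta,
\]
with \(0<\alpha\le\frac25\), \(-1<t\le\frac49\) and \(\eta>0\) small. The angle \(\operatorname{arccot}t-\arctan\alpha\) takes every value in \([45^\circ,135^\circ)\).

The points \(-\mathrm i\), \(-2\mathrm i\) and \(-1+\mathrm i\) lie outside the wedge. As \(\eta\to0\),
\[
Q(2)\sim2\eta^2,\qquad Q(0)\sim2\alpha\eta,\qquad Q(1)\to\alpha.
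\]
This proves (7), and (8) as far as \(\pi_2=1\).

The remaining increments in (8) are \(d_j\) and \(d_j+d_{j+1}/2\) for \(j\ge0\), where
\[
d_0=\mathrm i,\quad d_1=1,\quad d_2=\tfrac12+2\mathrm i,\quad d_3=\tfrac94+\mathrm i,\quad d_4=\tfrac{17}8+\tfrac92\mathrm i.
\]
The recurrence has positive coefficients. Hence all increments except \(d_0,d_1,d_2\) lie in the first quadrant with slope strictly between \(\frac25\) and \(\frac94\), and so increase both \(s_1\) and \(s_2\). At \(\eta=0\), the three exceptional steps multiply \(s_1\) and \(s_2\) by at least the following factors.

| step | factor for \(s_1\) | factor for \(s_2\) |
|---|---|---|
| \(1\to1+\mathrm i\) | \(7/2\) | \(5/9\) |
| \(\frac32+2\mathrm i\to\frac52+2\mathrm i\) | \(9/11\) | \(9/7\) |
| \(\frac{15}4+3\mathrm i\to\frac{17}4+5\mathrm i\) | \(5/3\) | \(4/5\) |

Each product exceeds 1, so (8) holds for small \(\eta\).

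*Case \(\theta<45^\circ\).* Define real coordinates \(U,Y\) by \(\xi=1+AU+A'(Y-\mu)\). For \(\beta\ge\frac35\) take
\[
s_{1,2}=U+\tfrac{15}4\beta^2\pm\beta Y.
\]
The edge directions are \(\beta A\pm A'\). The angle between them exceeds \(48^\circ\) at \(\beta=\frac35\) and tends to zero as \(\beta\to\infty\), so some \(\beta\) gives \(\theta\). Also
\[
s_1s_2=U^2+\beta^2V+\big(\tfrac{15}4\beta^2\big)^2,\qquad V=\tfrac{15}2U-Y^2.
\]
To three decimal places the relevant values are as follows.

| \(\xi\) | \(U\) | \(Y\) | \(U^2\) | \(V\) |
|---|---|---|---|---|
| \(1\) | 0 | −1.186 | 0 | −1.407 |
| \(0\) | −0.686 | 1 | 0.471 | −6.146 |
| \(2\) | 0.686 | −3.372 | 0.471 | −6.226 |
| \(-\mathrm i\) | −1.093 | −0.843 | 1.195 | −8.909 |
| \(-2\mathrm i\) | −1.500 | −2.686 | 2.250 | −18.465 |
| \(-1+\mathrm i\) | −0.965 | 5.029 | 0.932 | −32.533 |

The values of \(U^2\) at \(0\) and \(2\) are exactly equal. Since \(\beta^2\ge0.36\), the table shows that the product \(s_1s_2\) satisfies (7) and the first two inequalities of (8).

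From \(\pi_2\) onwards, \(U\) is non-negative and increasing. The step from \(\pi_j\) to \(\varrho_j\) multiplies \(Y\) by \(1+\mu^{-1}-\mu^{-2}\approx-0.554\), so it increases \(V\). The step from \(\varrho_j\) to \(\pi_{j+1}\) increases \(V\) by at least
\[
\tfrac{15}2(\lambda-\rho)\lambda^{j-1}-\mu^{2j}.
\]
This is positive because \(\frac{15}2(\lambda-\rho)>\lambda>\mu^2\). So \(s_1s_2\) satisfies all of (8).

It remains to pass from \(s_1s_2\) to \(Q\). The point \(2\) is in the wedge, since \(3.75\beta^2-3.373\beta+0.686>0\) for \(\beta\ge\frac35\). At \(0\) and all later points of (8), both \(s_1s_2\) and \(s_1+s_2\) are positive, so these points are in the wedge too. If one of the other three points is outside, its value \(Q=0\) still satisfies the required inequality. \(\square\)

The ratios of consecutive terms in (8) tend alternately to \(\rho^2\) and \((\lambda/\rho)^2\), uniformly under small translations of the wedge. Both limits exceed 1, so (7) and (8) survive such translations. Let \(\xi^*\) be the apex. We may thus assume that the line \(\xi^*+\mathbb R\omega\) contains no point with rational coordinates.

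The function \(\log Q\) is concave on the wedge, and \(Q(1)>Q(0)\). Hence, for a small fixed \(\sigma>0\), the interval \(I=[-3\sigma,-\sigma/2]\) misses that line and
\[
0<Q(\xi)<Q(0)\qquad\text{for all }\xi\in I. \tag{9}
\]
There is a constant \(\gamma_0>0\) such that, in each comparison of two values of \(Q\) in (7)–(9), the larger exceeds \(\exp(3\gamma_0)\) times the smaller.

## 5. The Counter-example.

Let \(F\) be a convex polygon, given by one linear constraint per edge, which contains a disc of radius 2. Suppose that it has a vertex of angle \(\theta<135^\circ\). Choose coordinates so that this vertex is \(0\) and \(\Omega\) agrees near \(0\) with \(\mathcal W-\xi^*\). Rotating the coordinates affects Algorithm 1 only through the initial value of \(u\).

Near the vertex,
\[
\Psi(x)=-\log Q(x+\xi^*)+\psi(x), \tag{10}
\]
where \(\psi\) is continuous at \(0\), and \(Q(x+\xi^*)\) is positively homogeneous of degree two in \(x\). Fix a positive integer \(K_0\) and put
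\[
L_\infty=\exp(-K_0),\qquad L_k=L_\infty\exp(1/k).
\]
Take \(K_0\) so large that, on \(|x|\le2L_\infty\), the other constraints are negative and \(\psi\) varies by less than \(\gamma_0\).

Choose \(z_0\in\Omega\) more than \(3/2\) from the boundary. Choose it so that neither \(z_0\) nor any point of an unending rest at \(z_0\) lies on the line \(\mathbb R\omega\). This excludes only countably many lines.

### 5.1. The Itinerary.

We first prescribe the steps of the run, which determine its points without reference to \(f\). The run consists of rounds \(k=k_0,k_0+1,\dots\), where \(k_0\) is large. Round \(k\) has four parts:

1. a rest at a point \(a_{k-1}\), where \(a_{k_0-1}=z_0\);
2. a return flight to a point \(\hat z_k\) near the vertex;
3. a frame centred on \(\hat z_k\);
4. an escape by expansions to a point \(a_k\) near \(L_k\omega\), ending in one failed iteration.

The frame that follows part 4 is counted as the start of the next rest. Constants in \(O(\cdot)\) do not depend on \(k\), \(k_0\) or the words used.

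**Marked sets.** The relative positions of the points of an escape and of a return flight are described by the compact sets
\[
T=\{0,\tau\}\cup\{\lambda^{-j},\ \rho\lambda^{1-j}:j\ge1\},\qquad
T'=\{1\}\cup\{1-2^{-j},\ 1-3\cdot2^{-j-1}:j\ge1\}.
\]
They are disjoint. Indeed, \(T'\subset\{\frac14,\frac12,\frac58\}\cup[\frac34,1]\), whereas the members of \(T\) in \([\frac14,1]\) are approximately \(0.259\), \(0.352\), \(0.437\), \(0.574\), \(0.593\) and \(0.736\).

For \(k=1,2,\dots,\infty\) define the *marked sets*
\[
S_k=L_k\omega T,\qquad S_k'=L_k\omega T'.
\]
One further marked set \(S_0'\) consists of \(z_0T'\) and the points of an unending rest at \(z_0\). It is compact and misses \(\mathbb R\omega\).

Members of \(T\) and \(T'\) are algebraic, and \(L_k/L_{k'}\) is transcendental for \(k\ne k'\). Hence the marked sets are pairwise disjoint, except that the unprimed sets share the point \(0\). Also \(S_k\to S_\infty\) and \(S_k'\to S_\infty'\).

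By compactness there is a non-increasing sequence \(\Delta_k\in(0,1]\) with the following property. Two different marked sets are at least \(\Delta_k\) apart whenever at least one is primed and at least one has index at most \(k\).

**Tolerances.** Call the following local coordinates *early* in round \(k\):
\[
0,\quad-\mathrm i,\quad2,\quad-2\mathrm i,\quad-1+\mathrm i,\quad\text{the points of }I,\quad\pi_j\text{ and }\varrho_j\ \ (2\le j\le k).
\]
Let \(\eta_k\in(0,1]\) be a lower bound on their distances from \(\xi^*+\mathbb R\omega\). Write \(\hat h_k\) for the frame size during the \(k\)-th escape. At the start of round \(k\), choose \(\delta_k>0\) with
\[
\delta_k\le2^{-k}\min\{\Delta_k,\eta_k\},\qquad\text{and}\qquad\delta_k\le\hat h_{k-1}^2\ \text{ if }k>k_0. \tag{11}
\]

**The return flight.** A flight cannot be aimed exactly. We aim it at a provisional vertex \(\nu_{k-1}\), starting with \(\nu_{k_0-1}=0\), and correct this vertex afterwards. The vector \(a_{k-1}-\nu_{k-1}\) is \(z_0\) or is close to \(L_{k-1}\omega\), so it has positive imaginary part. Choose an integer \(p\) for which
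\[
t=\frac{2^{1-p}}{\operatorname{Im}(a_{k-1}-\nu_{k-1})}\in[\sigma/2,\sigma).
\]
Let \(u\) be the common direction of the rest stages with \(m\equiv p\pmod2\). By Proposition 3, there is a word for which \((uG,ud)\) is as close as we like to \((2^p(\nu_{k-1}-a_{k-1}),\,t)\).

End the rest at a large stage \(m\equiv p\pmod 2\), and fly with this word and \(J=m-2-p\) doublings. Then \(J\) is even, \(2^{J+1}h_m=2^{-p}\), and \(M_j-2^{j+1}G\) is bounded for a fixed word. Let \(\hat z_k\) be the final lowest vertex, and put \(u_k=ud/|d|\). We fix the word so that the following hold for all large \(m\):

- \(|\hat z_k-\nu_{k-1}|\le\delta_k\), \(|u_k-1|\le\delta_k\), and \(-2|d|\in I\);
- apart from the two lowest final vertices and the last reflection, the flight lies within \(\delta_k\) of \(\nu_{k-1}+(a_{k-1}-\nu_{k-1})T'\).

**The frame and the escape.** Put \(\hat h_k=h_m/2\), and use local coordinates with base \(\hat z_k\), direction \(u_k\) and size \(\hat h_k\). By (4), the second vertex is \(-2|d|\). Steps 4 and 5 therefore build the frame \(\{2,-2\mathrm i,-1+\mathrm i\}\). With \(2\) lower than \(-2\mathrm i\), step 6 gives the polytope \(\{0,1,-\mathrm i\}\).

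Expand until the vertex \(\pi_N\) is reached, and call this point \(a_k\). Then reject the next reflection and inside contraction. These are the two *stop points*.

The number \(\log\lambda/\log4\) is irrational, because no positive power of \(\lambda\) equals its algebraic conjugate. Hence there are arbitrarily large \(m\equiv p\pmod2\), with corresponding \(N>k+2\), such that
\[
\hat h_k\le\delta_k^4,\qquad\hat h_k|\mu|^N\le\delta_k,\qquad\big|\hat h_k|A|\lambda^{N-1}-L_k\big|\le\delta_k. \tag{12}
\]
We also take \(m\) so large that
\[
K_{\rm word}\,h_m^{1/4}\log(1/h_m)\le\delta_k. \tag{13}
\]
The constant \(K_{\rm word}\) arises in the proof of Proposition 8. It depends only on the word and on data fixed before it. Finally, set \(\nu_k=\hat z_k+\hat h_k\xi^*\).

**Placing the itinerary.** The points \(\nu_k\) converge to some \(\nu=O(\delta_{k_0})\), and \(|\nu-\nu_k|=O(\hat h_k^2)\). Translate the whole itinerary, including \(z_0\), by \(-\nu\). The polygon and the marked sets stay fixed. The point with local coordinate \(\xi\) in escape \(k\) is now
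\[
x=\hat h_k(\xi-\xi^*)+O\big(\delta_k\hat h_k(1+|\xi|)\big). \tag{14}
\]

The last reflection of the flight from \(a_k\) is near \(-a_k/2\), so it is infeasible. Divide all other points into finite *blocks*:

- \(\mathcal R_k\) contains \(a_k\), the rest there, and the flight from there without its two lowest final vertices.
- \(\mathcal E_k\) contains the two vertices that arrive at the corner in round \(k\), the frame there, and the escape with its stop points but without \(a_k\).

The blocks \(\mathcal E_k\) and \(\mathcal R_k\) lie within \(O(\delta_k)\) of \(S_k\) and \(S_k'\) respectively. The first block \(\mathcal R_{k_0-1}\) lies within \(O(\delta_{k_0})\) of \(S_0'\). In particular, all the blocks \(\mathcal R_k\) lie in a fixed compact convex subset of \(\Omega\), on which \(\Psi\) is Lipschitz.

Call the points of \(\mathcal E_k\) which are not early *late*. Put \(\vartheta=|\mu|/\lambda\in(\frac12,1)\). By (6), (12) and (14), each late point has the form
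\[
x=L_k\omega\,t\,\big(1+O(\vartheta^k)\big),\qquad t\in T\setminus\{0\}, \tag{15}
\]
with a different \(t\) for each point.

**Proposition 6.** *Let \(k_0\) be large and \(k'\ge k\ge k_0\).*

- *(a) Two different blocks with indices \(k\) and \(k'\), not both of type \(\mathcal E\), are at least \(\Delta_k/2\) apart. The first block is at least \(\Delta_{k_0}/2\) from all others.*
- *(b) If \(x\in\mathcal E_k\) is early and \(y\in\mathcal E_{k'}\) with \(k'>k\), then \(|x-y|\ge\eta_k\hat h_k/2\).*
- *(c) If \(x\in\mathcal E_k\) is late and \(y\) is any other member of \(\mathcal E_{k'}\), then \(|x|+|y|=O(k^2|x-y|)\).*

*Hence the blocks are disjoint, and every point of their union \(X\) is isolated in \(X\).*

*Proof.* Part (a) follows from \(\delta_k\le2^{-k}\Delta_k\).

For (b), equations (11) and (14) put \(x\) at a distance of at least \(\eta_k\hat h_k(1-O((\lambda/2)^k))\) from \(\mathbb R\omega\). The distance of \(y\) from that line is \(O(\delta_{k'})=O(\hat h_k^2)=O(2^{-k}\eta_k\hat h_k)\).

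For (c), note that the logarithms of distinct positive members of \(T\) differ by at least a fixed constant. Also \(1/(k^2+k)\le\log(L_k/L_{k'})\le1/k\) when \(k'>k\). So if \(y\) is late, (15) gives \(\big|\log|x/y|\big|\ge1/(2k^2)\).

If \(y\) is early and \(k'=k\), then \(|y/x|\le\rho/\lambda+O(\vartheta^k)\), which is bounded below 1. If \(y\) is early and \(k'>k\), then \(|y|=O(\hat h_{k'}\lambda^{k'})=O(\hat h_k^2)\), whereas \(|x|\ge\hat h_k\). \(\square\)

### 5.2. The Function Values.

The test (2) does not involve \(f\), so the itinerary determines \(\{w_m\}\). For frames centred on the points \(a_k\), the left side of (2) is \(O(h_m^2)\). These frames pass the test once \(m\) exceeds a fixed constant.

At \(\hat z_k\), the two constraints of the corner have \(D_i^{(m)}/|c_i(z_m)|\) bounded away from zero. Since \(w_m\ge h_m\), these frames fail the test. Thus, after a bounded number of initial stages, \(w_m/h_m\) doubles exactly once per round. As \(\hat h_k\le4^{-k}\), we obtain
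\[
w_m=O(h_m^{1/2})\ \text{ for all }m,\qquad w_m\ge2^{k-k_0}\hat h_k\ \text{ in parts 2–4 of round }k. \tag{16}
\]

Let \(\chi\) be a smooth function with values in \([0,1]\), equal to 1 near \(0\) and supported in \(|x|<L_\infty/8\). For a small \(\gamma\in(0,1]\), put
\[
f_0(x)=\gamma\,\chi(x)\operatorname{Im}(\bar\omega x).
\]
This function vanishes on every block \(\mathcal R_k\).

Define \(f\) on \(\mathcal R_k\) as follows, where \(m\) is the stage of its flight and \(\Lambda\) is a large constant.

- Put \(f(a_k)=h_m^{1/4}\).
- At a rest point \(x\) of stage \(m'\), put \(f(x)=f(a_k)+\Lambda\operatorname{rank}(x)\,h_{m'}^{5/4}\).
- On the flight, choose \(f\) so that \(B_m(x)=B_m(a_k)-jh_m^{5/4}\). Here \(j=-1,0,1,\dots\) along the chain, and \(j=-2\) at rejected points.

On \(\mathcal E_k\), put \(f=f_0\) at the early points, \(f=\hat h_k^{1/4}\) at the two stop points, and \(f=0\) at the other late points.

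**Proposition 7.** *Suppose that \(\Lambda\) and \(k_0\) are large, and that \(\gamma\) is small depending on \(k_0\). Then Algorithm 1 follows the itinerary for every objective taking these values on \(X\).*

*Proof. Rests.* By (16), the barrier term varies by \(O(h_m^{3/2})\) over the points of rest stage \(m\). The gaps \(\Lambda h_m^{5/4}\) therefore give the order required in subsection 4.1, for both \(B_m\) and \(B_{m+1}\).

*Comparisons near the corner.* On the points of (8) from \(0\) onwards, \(Q(\xi)\) is bounded below by a positive multiple of \((1+|\xi|)^2\). It is also bounded away from zero on \(I\cup\{2\}\). By (10), (14) and the choice of \(\gamma_0\), these points are strictly feasible. Moreover, in each comparison in (7)–(9), the point with larger \(Q\) has a value of \(\Psi\) lower by at least \(\gamma_0\). Here \(\Psi=\infty\) outside \(\Omega\).

At early points, (6), (14) and (16) give
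\[
|f|=O\big(\gamma\hat h_k(|\mu|^k+\delta_k\lambda^k)\big)=O(\gamma2^{k_0}w_m).
\]
At the later points of (8), \(f\) is zero, except that \(f(a_k)=O(\hat h_k^2)\). For small \(\gamma\), all these values are at most \(\gamma_0w_m/4\) in size. Each comparison in (7)–(9) therefore gives a difference in \(B_m\) of at least \(\gamma_0w_m/2>\epsilon_m\), with the required sign.

*Return flights.* Within its block, the chain falls by \(h_m^{5/4}>\epsilon_m\) per link, and rejected points are higher than \(p_0\). By (13), the chain's values there are at least \(h_m^{1/4}/2\).

The two final vertices have values \(O(h_m^{1/2}\log(1/h_m))\), by (10) and (16). These are much smaller, and (9) puts the two vertices in the right order. The last reflection is infeasible. So the flight is performed.

*The frame at the corner.* By (7), all three frame points are higher than \(\hat z_k\), and \(2\) is lower than \(-2\mathrm i\).

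*Escapes.* By (8), every expansion up to \(a_k\) is accepted. The final vertices have \(B_m=O(\hat h_k^{1/2})\), and both stop points have \(B_m\ge\hat h_k^{1/4}\). So the next iteration fails, and the next rest begins. \(\square\)

### 5.3. Continuous Differentiability.

We use the following case of Whitney's extension theorem [15]. Let \(g\) be a real function on a compact subset of the plane, and suppose that \(|g(x)-g(y)|/|x-y|\to0\) uniformly as \(|x-y|\to0\). Then \(g\) extends to a \(C^1\) function on the plane whose gradient vanishes on that set.

**Proposition 8.** *The function \(g=f-f_0\) on \(X\) extends to a \(C^1\) function with \(\nabla g=0\) on the closure of \(X\).*

*Proof.* We show that the Lipschitz constant of \(g\), on the union of the blocks with index at least \(k\), tends to zero as \(k\to\infty\). Since the remaining points are finite in number and isolated, \(g\) then extends continuously to the closure of \(X\) and satisfies Whitney's condition.

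*Pairs in one block \(\mathcal R_k\), \(k\ge k_0\).* Write \(a=a_k\), and let \(h\) be the frame size of the flight. Let \(O_*\) allow constants which depend on the word.

By Proposition 4, distances between flight points are at least a word-dependent multiple of \(h\). Their barrier values differ by \(O_*(h^{5/4}\log(1/h))\), and \(w_m\Psi\) has Lipschitz constant \(O(h^{1/2})\). So \(g\) has Lipschitz constant \(O_*(h^{1/4}\log(1/h))\) on the flight, which includes \(a\).

A rest point \(x\) satisfies \(|x-a|\le2\hat h_k\), and so
\[
|g(x)-g(a)|=O(|x-a|^{5/4})=O(\delta_k|x-a|).
\]
To compare \(x\) with another point \(y\) of the block, consider the ratio
\[
\frac{|x-a|+|y-a|}{|x-y|}. \tag{17}
\]
If \(y\) is a rest point, this is \(O(1)\) by self-similarity.

Suppose that \(y\) is a flight point. Rest points have distances from \(a\) in \(2^{\mathbb Z}\{1,\sqrt2,\sqrt5\}\). Up to errors \(O_*(h)\), flight points have distances in \(2^{\mathbb Z}\{1,3\}L\), where \(L=2^{-p}|G|=L_\infty+O(1/k)\). Since \(L_\infty\) is transcendental, the logarithms of these two sets are uniformly separated for large \(k\).

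Hence (17) is \(O(1)\) unless \(|x-a|=O_*(h)\). In that case (17) is \(O_*(1)\) by Proposition 4, and \(|g(x)-g(a)|=O_*(h^{1/4}|x-a|)\).

Altogether, the Lipschitz constant of \(g\) on \(\mathcal R_k\) is at most
\[
O(\delta_k)+K_{\rm word}\,h^{1/4}\log(1/h).
\]
This defines \(K_{\rm word}\). For every flight, including the first, we also take it large enough that the chain has at most \(K_{\rm word}\log(1/h)\) links. By (13), the Lipschitz constant is \(O(\delta_k)\). It follows that \(g=O(\delta_k)\) on \(\mathcal R_k\).

*Pairs in different blocks, not both of type \(\mathcal E\).* We also have \(g=O(\delta_k)\) on \(\mathcal E_k\), because this block is within \(O(\delta_k)\) of \(\mathbb R\omega\) and \(\hat h_k^{1/4}\le\delta_k\). If \(k\) is the smaller index, Proposition 6(a) bounds the difference quotient by \(O(\delta_k/\Delta_k)=O(2^{-k})\).

*Pairs \(x\in\mathcal E_k\), \(y\in\mathcal E_{k'}\) with \(k'\ge k\).* At early points \(g=0\). At late points of \(\mathcal E_k\), (12) and (15) give \(g(x)=O(\vartheta^k|x|)\).

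If \(x\) is late, Proposition 6(c) bounds the quotient by \(O(k^2\vartheta^k)\). By symmetry this also covers \(k'=k\) with \(y\) late. If \(x\) is early and \(k'>k\), then \(g(y)=O(\hat h_k^2)\), and Proposition 6(b) gives the bound \(O(\hat h_k/\eta_k)=O(2^{-k})\). \(\square\)

### 5.4. The Main Result.

**Theorem 5.1.** *Let \(F\) be a bounded convex polygon, given by one linear constraint per edge, which contains a disc of radius 2. The following are equivalent.*

- *(i) For every \(f\in C^1(\mathbb R^2)\) and every \(z_0\in\Omega\), all limit points of the frame centres \(\{z_m\}\) of Algorithm 1 are KKT points of (1).*
- *(ii) Every interior angle of \(F\) is at least \(135^\circ\).*

*More precisely, for each vertex with angle below \(135^\circ\), there are \(f\in C^1(\mathbb R^2)\) and \(z_0\in\Omega\) for which \(\{z_m\}\) has exactly two limit points. One is an interior stationary point. The other is the given vertex, which is not a KKT point.*

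*Proof.* Suppose that (ii) holds. Assumption 1 is satisfied because \(F\) is compact. Theorem 3.1(a) applies to limit points with at most one active constraint, and Theorem 3.1(b) applies to vertices. This proves (i), without using the disc.

Now take a vertex with angle below \(135^\circ\), and let \(f=f_0+g\), with \(g\) from Proposition 8. By Proposition 7, the frame centres are the points \(a_k\) and \(\hat z_k\), each occurring finitely often. They converge to \(L_\infty\omega\) and \(0\) respectively.

Both limits lie in the closure of \(X\), so \(\nabla f=\nabla f_0\) at both. Thus \(\nabla f(L_\infty\omega)=0\), while \(\nabla f(0)=\gamma\mathrm i\omega\) is non-zero and orthogonal to \(\omega\). The direction \(\omega\) points into the interior of the corner. A small rotation of it is therefore a feasible direction of strict descent, and so \(0\) is not a KKT point. \(\square\)

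**Corollary 2.** *For a regular \(q\)-gon containing a disc of radius 2, statement (i) holds if and only if \(q\ge8\). In particular, it fails for the bound constraints \(0\le x_1,x_2\le4\).*

### 5.5. Remarks on the Conventions.

The example needs no tie-breaking rule. Every sorted polytope has at most one infinite value, and its finite values are distinct.

If \(\kappa\) in (3) starts at zero, Section 3 is unaffected, and one extra reshaping restores the signs used above. In the first rest, step 4 now reproduces the polytope, and the pseudo-expand point is \((-1+\mathrm i)/2\), which receives rank 3.

In the stage of the first flight, give the vertex \(1\) rank 1, so that it is the highest. Give rank 3 to the trial points \(-1-\mathrm i\) and \((2-\mathrm i)/4\). Both are rejected, and step 4 produces \(\{0,-\mathrm i,-1\}\). Start the flight from \(p_0=-\mathrm i\), \(p_1=0\), \(p_2=-1\).

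This flight is the mirror image of the one in subsection 4.2, so we use \(-t\) in place of \(t\) and an odd \(J\). The extra points have \(|\xi|_2\le2\) and differ from the mirror images of the six points listed in the proof of Proposition 4. That proposition therefore still applies, and the remainder of the construction is unchanged.

## 6. Conclusion.

The restriction of PENMECO's convergence theorem to frames that pass the barrier test cannot be removed in general, even with bound constraints in two variables and a \(C^1\) objective. On convex polygons containing a disc of radius 2, it can be removed exactly when all angles are at least \(135^\circ\), the widest gap between the directions of a frame. In the example, arbitrarily small frames are centred arbitrarily close to a non-KKT vertex. This supports halting only at frames which pass (2).

The objective constructed here is only shown to be \(C^1\). We have not determined whether greater smoothness lowers the critical angle, or whether the angle in Corollary 1 is sharp for \(n\ge3\).
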